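# Optimal General Factors and an $m$-Level Reduction for Incremental Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hartline and Sharp showed that an $\alpha$-approximation for a monotone covering problem yields a $4\alpha$-approximation for its incremental version, under both the min ratio and min sum objectives. Randomized doubling lowers the second factor to $e\alpha$. We prove that, unless P = NP, $4\alpha$ and $e\alpha$ are the best general factors for every rational $\alpha\ge1$. We also characterize the best general factor for each fixed number of levels. Under the Small-Set Expansion Hypothesis, it is NP-hard to beat $4$ and $e$ even for directed incremental $s$-$t$ cut.

Smaller general factors therefore need a stronger subroutine. We show that an $\alpha$-approximation for the $m$-level min ratio problem gives a $c_m\alpha$-approximation for any number of levels, where $c_1=4$, $c_2=3$, $c_3=2.618\ldots$, and $c_m\to2$. For weighted sums the corresponding constants fall from $e$ to $1$. As an application, we give a randomized $(2+\epsilon)$-approximation for min ratio incremental edge cover, improving on the factor $4$.

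## 1 Introduction

An operator must keep a control system unreachable from a public gateway, and does so by placing filters on network links. The network will grow according to a known plan, and each year's links open new routes. A filter is never removed once it is installed. Which links should be filtered in which year, if the total installed is to stay close to the cheapest way of securing that year's network?

This is *incremental cut*, one of the incremental covering problems of Hartline and Sharp [1]. Such a problem asks for a nested sequence of solutions to increasingly demanding instances. The *min ratio* objective is the worst ratio between the cost at a level and that level's own optimum. The *min sum* objective is the total cost over all levels.

The main theorem of [1] converts a single-level $\alpha$-approximation into a $4\alpha$-approximation for either objective. Its authors leave open whether the constant can be lowered. We answer this question, and we extend their theorem to a family of reductions with smaller constants.

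**Motivation and Related Work.** The constant $4$ comes from doubling, which also underlies the framework of Lin et al. [2]. Chrobak et al. [3] study doubling as *online bidding*, whose optimal competitive ratios are $4$ for deterministic strategies and $e$ for randomized ones. Basiak et al. [4] determine the trade-off between the two guarantees. Charikar, Naor and Schieber [5] use randomized doubling to obtain $e\alpha$ for min sum multi-level Steiner tree, and Ahmed et al. [6] refine this for a fixed number of levels. Both arguments apply to any covering problem; see also [7]. Thus the best known general factors are $4\alpha$ and $e\alpha$.

The bidding lower bounds of [3] give instances on which *every* nested solution is far from the single-level optima. They do not limit approximation algorithms, which are compared with the best *nested* solution. Nor do they constrain an algorithm that changes the weights between subroutine calls, for example to reuse objects it has already bought. For incremental cut, [1] proves NP-hardness but no matching inapproximability.

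Our reductions draw on several earlier ideas. Dobzinski and Vondrák [8] use list decoding to hide a solution inside an efficiently computable oracle. Grids give integrality gaps for directed multicut [9], and [10, 11] turn such gaps for cut problems into hardness results. Permuting tuples of vertices so that a hidden sparse cut selects a coordinate is due to Raghavendra and Steurer [12].

**Our Results.** We first show that the factors $4\alpha$ and $e\alpha$ cannot be lowered under the hypothesis of [1], unless P = NP (Theorem 3.4). For $k$ levels, the best general factors are exactly $\alpha$ times the bidding constants of Section 2. The hard instances have a nested solution that is nearly optimal at every level, and their single-level algorithm accepts arbitrary weights.

That theorem uses a problem designed for the purpose. Under the Small-Set Expansion Hypothesis, we prove the same thresholds $4$ and $e$ for directed unweighted incremental cut (Theorem 3.1).

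We then obtain smaller factors from a subroutine that handles $m$ levels at once (Theorems 4.1 and 4.2). The case $m=1$ recovers $4\alpha$ and $e\alpha$. A two-level subroutine already gives $3\alpha$ for min ratio, and the factor tends to $2\alpha$ as $m$ grows. Edge cover has a randomized subroutine of this kind for every $m$, which gives a randomized $(2+\epsilon)$-approximation (Theorem 3.2).

Section 2 fixes notation, and Section 3 states our results for three problems. Section 4 gives the general algorithms. Section 5 proves the new bidding bound needed for cuts, and Section 6 lists open questions. The hardness reductions are in the appendices.

## 2 The General Model

**Single-Level Problems.** An instance of a covering problem $\Pi$ is a triple $(X,\mathcal F,v)$. The family $\mathcal F\subseteq2^X$ is nonempty and closed under supersets. The cost is $v(S)=\sum_{x\in S}w_x$, with nonnegative rational weights.

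**Incremental Problems.** An instance of $\Pi^k$ consists of $k$ instances with common $X$ and $v$ and with $\mathcal F_1\supseteq\dots\supseteq\mathcal F_k$. Let $\mathrm{opt}_\ell$ be the least cost in $\mathcal F_\ell$, and assume $\mathrm{opt}_1>0$. A solution, or *chain*, is a sequence $S_1\subseteq\dots\subseteq S_k$ with $S_\ell\in\mathcal F_\ell$. Its ratio and sum are
$$\mathcal R(\mathbf S)=\max_\ell \frac{v(S_\ell)}{\mathrm{opt}_\ell},\qquad \mathcal V(\mathbf S)=\sum_\ell v(S_\ell).$$
The *weighted sum* objective is $\sum_\ell\lambda_\ell v(S_\ell)$, for given $\lambda_\ell>0$.

An $\alpha$-approximation runs in polynomial time and comes within a factor $\alpha$ of the best chain. An algorithm for $m$ levels also handles fewer, by repeating a level.

**Bidding.** Fix *prices* $0<b_1\le\dots\le b_k$. A *bid set* is a set $B\subseteq[k]$ containing $k$. Let $\mathrm{pay}_B(\ell)$ be the total price of the members of $B$ up to and including the first that is at least $\ell$. Define
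$$\rho(b)=\min_B\max_\ell\frac{\mathrm{pay}_B(\ell)}{b_\ell},\qquad \sigma(b)=\min_B\frac{\sum_\ell \mathrm{pay}_B(\ell)}{\sum_\ell b_\ell}.$$
Let $\rho_k$ and $\sigma_k$ be the suprema over $b$. By continuity and scaling, integer prices give the same suprema. For example, $\rho_2$ is the golden ratio $\varphi$, and $\sigma_2=4/3$. The numbers $\sigma_k$ are those computed in [6]. The next proposition collects known facts.

**Proposition 2.1** *For fixed $k$, an $\alpha$-approximation for $\Pi$ gives factors $\rho_k\alpha$ for min ratio $\Pi^k$ and $\sigma_k\alpha$ for min sum $\Pi^k$. Moreover, $\sup_k\rho_k=4$ and $\sup_k\sigma_k=e$.*

*Proof.* Approximate each level, and let $A_\ell$ be the cheapest solution found at a level $\ge\ell$. Take the best bid set for the prices $v(A_\ell)$. At level $\ell$, use the union of the sets $A_j$ counted in $\mathrm{pay}_B(\ell)$.

The deterministic bounds of [3] give $\sup\rho_k=4$, and averaging over their randomized strategy gives $\sigma_k\le e$. For the reverse inequality, take prices $r,r^2,\dots,r^n$ with $r>1$ rational. Repeat them so that the number of levels priced at least $r^j$ is $Nr^{-j}$, for a suitable $N$. We may assume that only last copies are bid. With $j_0=0$, bidding the exponents $j_1<\dots<j_p=n$ has total payment
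$$N\sum_i r^{j_i-j_{i-1}-1}\ge N(e/r)\,n\ln r,$$
since $y\ge e\ln y$. The total price is $N(1+(n-1)(1-1/r))\le N(1+n\ln r)$. Let $n\to\infty$ and then $r\to1$. □

**Observation 2.2** *If $\tau_\ell\in\{\ell,\dots,k\}$ for each $\ell$, then some bid set $B$ satisfies $\mathrm{pay}_B(\ell)\le\sum_{j\in\{\tau_1,\dots,\tau_\ell\}}b_j$ for all $\ell$.*

To see this, put $j_0=0$ and bid $j_{i+1}=\tau_{j_i+1}$ until $k$ is reached. The bid $j_{i+1}$ is paid at level $\ell$ only if $j_i+1\le\ell$.

## 3 Three Covering Problems

### 3.1 Incremental Cut

In directed *incremental cut* (IC), each arc has a level at which it appears. The set $S_\ell$ must meet every $s$-$t$ path made of arcs of level at most $\ell$. A single level can be solved exactly, so the general factors are $4$ and $e$.

The Small-Set Expansion Hypothesis (SSEH) [12] states that for every $\eta>0$ there is a $\delta>0$ for which the following two cases are NP-hard to distinguish: some vertex set of volume $\delta$ has edge expansion at most $\eta$, or all such sets have expansion at least $1-\eta$.

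**Theorem 3.1** *Assume SSEH and let $\epsilon>0$. On directed unweighted graphs:*

*(i) for some fixed $k$, min ratio IC with $k$ levels is NP-hard to approximate within $4-\epsilon$;*

*(ii) for every $k\ge2$, min sum IC with $k$ levels is NP-hard to approximate within $\sigma_k-\epsilon$, and hence within $e-\epsilon$ for some fixed $k$.*

The proof is in Appendix A. It uses SSEH only to obtain a gap for balanced separator.

A recent preprint [14] reports NP-hardness of every constant factor for uniform sparsest cut, and a form with a balanced cut in the yes case is stated in [15]. Any such form with fixed balance would remove SSEH from Theorem 3.1. We have not verified these preprints and do not rely on them.

### 3.2 Incremental Edge Cover

In *incremental edge cover* (IEC), we have an edge-weighted graph and targets $T_1\subseteq\dots\subseteq T_k$. The edges in $S_\ell$ must cover $T_\ell$. Hartline and Sharp show that min ratio IEC is NP-hard and approximate it within $4$.

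**Theorem 3.2** *For every fixed $\epsilon>0$, min ratio IEC with any number of levels has a randomized $(2+\epsilon)$-approximation.*

This follows by applying Theorem 4.1, with $m$ large, to the next lemma. Repetition makes all subroutine calls succeed with high probability. The lemma adapts the reduced covers of [1].

**Lemma 3.3** *For fixed $m$ and $\epsilon>0$, min ratio IEC with $m$ levels has a randomized $(1+\epsilon)$-approximation.*

*Proof.* For a target $u$, let $\ell_u$ be its first level and $e_u$ its cheapest incident edge. Form a graph from the subgraph induced by $T_m$, a mirror copy of it, and an edge from each $u$ to its mirror $u'$. Assign cost vectors in $\mathbb Q^m$ as follows. An original edge $uv$ costs $w_{uv}$ in coordinates $\ge\min(\ell_u,\ell_v)$. The edge $uu'$ costs $w_{e_u}$ in coordinates $\ge\ell_u$. All other entries are zero.

A perfect matching gives a chain whose costs are at most its cost vector. Conversely, given a chain, let each target $u$ choose an incident edge in $S_{\ell_u}$. The edges chosen twice form a matching. Take these edges, their mirrors, and $uu'$ for each remaining $u$. Charging $uu'$ to the edge chosen by $u$ shows that this perfect matching costs no more than the chain in any coordinate.

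For a fixed number of nonnegative linear objectives, Papadimitriou and Yannakakis [16] compute in randomized polynomial time a list of perfect matchings that dominates every perfect matching to within $1+\epsilon$ in all coordinates. Each $\mathrm{opt}_\ell$ is computable in polynomial time, by the same construction with one level. Return the listed matching of least ratio. □

### 3.3 Incremental Planted Cover

Our third problem has two kinds of solutions. *Decoys* are easy to find, but decoys for different levels barely overlap. *Planted* solutions are nested, but each one encodes a satisfying assignment of a formula. Appendix B defines the problem and proves the following.

**Theorem 3.4** *For every rational $\alpha\ge1$ there is a covering problem $\Pi_\alpha$ with these properties.*

*(i) It has an $\alpha$-approximation for arbitrary nonnegative weights.*

*(ii) Unless P = NP, for every $k$ and $\epsilon>0$, min ratio $\Pi_\alpha^k$ has no $(\rho_k\alpha-\epsilon)$-approximation and min sum $\Pi_\alpha^k$ has no $(\sigma_k\alpha-\epsilon)$-approximation, even with unit weights.*

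So unless P = NP, Proposition 2.1 is optimal for every $k$. In particular, the min ratio factors $\varphi\alpha$ and $4\alpha$ in Theorems 4.1 and 4.2 of [1] are both best possible, and the right general factor for min sum is $e\alpha$.

## 4 General Approximation Algorithms

We now suppose that the subroutine handles $m$ levels, where $m$ is fixed and $k$ is part of the input. Both algorithms divide the levels into windows and join one subroutine solution from each window.

Let $c_m$ be the unique root greater than $2$ of
$$(c-2)^2(1+c+\dots+c^{m-1})=4.$$
Then $c_1=4$, $c_2=3$, $c_3=\varphi^2$, and $c_m\le2+2/\sqrt{2^m-1}$.

**Theorem 4.1** *An $\alpha$-approximation for min ratio $\Pi^m$ yields a $c_m\alpha$-approximation for min ratio $\Pi^k$, for all $k$.*

*Proof.* Let $R^*$ be the optimal ratio. Run the subroutine on every nonempty set $Z$ of at most $m$ levels, obtaining a chain $(A^Z_j)_{j\in Z}$. The optimal chain restricted to $Z$ has ratio at most $R^*$, so $v(A^Z_j)\le\alpha R^*\mathrm{opt}_j$. Put
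$$a_\ell=\max\{v(A^Z_j): j\in Z,\ j\le\ell\},$$
with the maximum over all such $Z$. These numbers are positive and nondecreasing, and $a_\ell\le\alpha R^*\mathrm{opt}_\ell$.

Write $c=c_m$ and $u=2/(c-2)$, so that $u^2=1+c+\dots+c^{m-1}$. For $0\le i\le m$ let $x_i=1+u^{-1}\sum_{j=0}^{i-1}c^j$. Then $x_0=1$, $x_m=1+u$, and
$$x_i+1+1/u=c\,x_{i-1}\qquad(1\le i\le m).\tag{1}$$
Define increasing thresholds $\theta_{qm+i}=\frac{a_1}{2}(1+u)^qx_i$ for $q\ge0$ and $0\le i\le m$. They lie in a fixed number field and only polynomially many are needed, so all comparisons take polynomial time.

*Class* $n$ consists of the levels with $\theta_{n-1}<a_\ell\le\theta_n$. *Window* $q$ consists of classes $qm+1,\dots,qm+m$. Let $Z_q$ contain the last level of each nonempty class in window $q$.

Suppose $\ell$ lies in class $qm+i$, where $1\le i\le m$, and let $j$ be the last level of that class. Let $S_\ell$ be the union of $A^{Z_q}_j$ and the last set of the chain $A^{Z_p}$ for each earlier nonempty window $p$. These sets are nested and feasible. By (1),
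$$v(S_\ell)\le\theta_{qm+i}+\sum_{p=1}^q\theta_{pm}<\theta_{qm}\Big(x_i+1+\frac1u\Big)=c\,\theta_{qm+i-1}<c\,a_\ell .$$
Hence $\mathcal R(\mathbf S)\le c\alpha R^*$. □

For sums, let $\bar c_m$ be the root $r>1$ of $r\ln r=r-1+1/m$. Then $\bar c_1=e$, $\bar c_2<2.16$, and $\bar c_m\to1$. The proof extends the randomized rounding of rates in [5].

**Theorem 4.2** *An $\alpha$-approximation for weighted sum $\Pi^m$ yields a $\bar c_m\alpha$-approximation for weighted sum $\Pi^k$, and hence for min sum $\Pi^k$, for all $k$.*

*Proof.* Let $\Lambda_\ell=\sum_{j\ge\ell}\lambda_j$. An object $x$ first bought at level $\ell$ contributes $w_x\Lambda_\ell$.

Here a *window* is a sequence $I_1,\dots,I_p$ of at most $m$ consecutive nonempty intervals of levels. Its subproblem is to choose $\emptyset=A_0\subseteq A_1\subseteq\dots\subseteq A_p$, with $A_i\in\mathcal F_{\max I_i}$ for $i\ge1$, minimizing
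$$\sum_i\Lambda_{\min I_i}\,v(A_i\setminus A_{i-1}).$$
This is a weighted sum instance with $p$ levels.

Approximate all $O(k^{m+1})$ subproblems. By a shortest path computation, partition $[k]$ into windows of least total computed cost. In each chosen window, buy $A_i$ at level $\min I_i$. The resulting chain costs at most that total. It remains to find a partition whose subproblem optima sum to at most $r=\bar c_m$ times the cost of an optimal chain $\mathbf S^*$.

Choose $U$ uniformly in $[0,m)$ and put $\theta_n=r^{U-n}$ for $n\in\mathbb Z$. Class $n$ consists of the levels with $\theta_{n+1}<\Lambda_\ell\le\theta_n$. For each $q$, the nonempty classes among $qm,\dots,qm+m-1$ form a window. In each window use $A_i=S^*_{\max I_i}$.

Suppose $x$ enters $\mathbf S^*$ at a level $\ell$ of class $n$. It costs nothing in earlier windows and at most $w_x\theta_n$ in its own. In a later window $q$ it costs at most $w_x\theta_{qm}$, where $\theta_{qm}<\Lambda_\ell$. Its expected cost is therefore at most
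$$w_x\Lambda_\ell\Big(\int_0^1r^y\,dy+\frac1m\int_{-\infty}^0r^y\,dy\Big)=w_x\Lambda_\ell\,\frac{r-1+1/m}{\ln r}=r\,w_x\Lambda_\ell .$$
Summing over $x$ completes the proof. □

## 5 Online Bidding Revisited

A cut can follow different bid sets in different parts of a graph. Its cost then resembles the expected cost of a randomized bidder, which could be as low as $e$ times the optimum. In the graphs of Appendix A, however, only a restricted form of randomness is available. We show that it gives no advantage over $4$.

Let $\omega_2,\dots,\omega_k$ be independent random variables. A *forgetful strategy* consists of random variables $\tau_\ell\in\{\ell,\dots,k\}$ such that

- $\tau_\ell$ depends only on $\omega_{\ell+1},\dots,\omega_k$, and
- the event $\tau_\ell\ge j$ depends only on $\omega_2,\dots,\omega_j$.

Its cost at level $\ell$ is $C_\ell=\mathbb E\sum_{j\in\{\tau_1,\dots,\tau_\ell\}}b_j$. Applying Observation 2.2 to each outcome gives
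$$\sum_\ell C_\ell\ge\sigma(b)\sum_\ell b_\ell.\tag{2}$$

**Theorem 5.1** *For every $R\in[1,4)$ there are $k$ and rational prices such that every forgetful strategy has $C_\ell>Rb_\ell$ for some $\ell$.*

*Proof.* Choose a rational $r>1$ and $\delta\in(0,1)$ with $\Gamma:=4(1-\delta)/(Rr)>1$. Choose an integer $h$ with $(1+\delta(r-1))^h>4$. Let $b_j=r^j$, and suppose that $C_\ell\le Rr^\ell$ for all $\ell$.

We may assume $\tau_1\le\dots\le\tau_k$. Indeed, $\tau'_\ell=\min_{x\ge\ell}\tau_x$ is also forgetful. Each value among $\tau'_1,\dots,\tau'_\ell$ that is below $\tau'_\ell$ equals $\tau_x$ for some $x<\ell$, and $\tau'_\ell\le\tau_\ell$. So no cost increases.

For $x<k$ put $Y_x=r^{\tau_x}\mathbf 1[\tau_x<\tau_{x+1}]$, the price of a bid abandoned after level $x$. Define
$$P_\ell=\sum_{x<\ell}\mathbb EY_x,\qquad y_n=\max_{\ell\le n}\frac{P_\ell}{r^{\ell-1}}.$$
Then $C_\ell=P_\ell+\mathbb E\,r^{\tau_\ell}$ and $y_n\le Rr<4$. We show that $y_n$ grows geometrically.

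Fix $\ell\le k-h$ and let $M_n=\mathbb E\,r^{\min(\tau_\ell,n)}$. We have $M_\ell=r^\ell$, $M_n\le4r^\ell$, and $M_{n+1}-M_n=(r-1)r^n\Pr[\tau_\ell>n]$. By the choice of $h$, some $n\in[\ell,\ell+h-1]$ satisfies $r^n\Pr[\tau_\ell>n]\le\delta M_n$.

If $\tau_\ell\le n$, then the last $x$ with $\tau_x=\tau_\ell$ lies in $[\ell,\tau_\ell]$ and has $Y_x=r^{\tau_\ell}$. Hence
$$r^{\tau_\ell}\mathbf 1[\tau_\ell\le n]\le\sum_{x=\ell}^n\mathbf 1[\tau_\ell\ge x]\,Y_x .$$
The event $\tau_\ell\ge x$ depends on coordinates up to $x$, and $Y_x$ depends on later coordinates, so they are independent. Taking expectations and writing $y=y_{\ell+h}$, we get
$$(1-\delta)M_n\le\sum_{x=\ell}^n\Pr[\tau_\ell\ge x]\,\mathbb EY_x=\mathbb E\,P_{\min(\tau_\ell,n)+1}-P_\ell\le yM_n-P_\ell .$$
In particular, $y\ge1-\delta$. Since $M_n\le C_\ell-P_\ell$, it follows that $P_\ell\le(y-1+\delta)(C_\ell-P_\ell)$. Using $1-1/z\le z/4$ and $y+\delta\le y/(1-\delta)$, we obtain
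$$P_\ell\le\Big(1-\frac1{y+\delta}\Big)C_\ell\le\frac{y+\delta}{4}\,Rr^\ell\le\frac{y}{\Gamma}\,r^{\ell-1}.$$
As $y_n$ is nondecreasing, this gives $y_{\ell+h}\ge\Gamma y_\ell$ for all $\ell\le k-h$. Also $y_{1+h}\ge1-\delta$. For large $k$ this contradicts $y_k<4$. □

## 6 Extensions

Our lower bounds show that the constants of Section 4 are optimal for $m=1$, unless P = NP. We have not proved optimality for larger $m$. The cut reduction uses arc directions to force monotone cuts, so the thresholds for undirected IC remain open. It is also open whether min ratio IEC has an approximation scheme when the number of levels is unbounded.

## A Incremental Cut

We reduce from a promise problem $\mathrm{SEP}(\beta,\gamma)$. Its input is an undirected graph $H$ on a vertex set $V$, with nonnegative rational edge weights and a rational probability measure $\mu$ on $V$.

- *Yes:* some $A\subseteq V$ has $\mu(A)\in[\beta,1-\beta]$ and $\mathrm{cut}(A)\le\gamma$.
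- *No:* every $A$ with $\mu(A)\in[\gamma,1-\gamma]$ has $\mathrm{cut}(A)\ge1/\gamma$.

In the no case, every $A\subseteq V$ satisfies
$$\mu(A)(1-\mu(A))\le\gamma\,(1+\mathrm{cut}(A)).\tag{3}$$

Under SSEH, $\mathrm{SEP}(1/2,\gamma)$ is NP-hard for every small $\gamma>0$. This follows from [13, Theorem 3.5] with $q=2$. Normalize the weights so that the degrees form $\mu$. For small $\xi>0$, that theorem makes it hard to distinguish the following cases:

- some set of measure $1/2$ has cut at most $\xi$;
- every $A$ has $\mathrm{cut}(A)\ge\Pr[G\ge\theta>G']-\xi$.

Here $G,G'$ are standard Gaussians with correlation $1-\xi/2$, and $\Pr[G\ge\theta]=\mu(A)$. For $\mu(A)\in[\gamma,1-\gamma]$, the probability in the second case is at least $\sqrt\xi$ times a positive constant depending on $\gamma$. Now multiply the edge weights by $\gamma/\xi$ and take $\xi$ small.

**Theorem A.1** *Fix $k\ge2$, rational prices $b$, $\beta\in(0,1/2]$, and $\epsilon\in(0,1/2)$. For all small enough $\gamma$, there is a polynomial-time map from $\mathrm{SEP}(\beta,\gamma)$ to weighted directed IC with $k$ levels such that:*

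*(a) always, $(1-\epsilon)b_\ell\le\mathrm{opt}_\ell\le b_\ell$ for all $\ell$;*

*(b) in the yes case, some chain has $v(S_\ell)\le(1+3\epsilon)b_\ell$ for all $\ell$;*

*(c) in the no case, for every chain with $v(S_k)\le4kb_k$, there is a forgetful strategy with $v(S_\ell)\ge(1-\epsilon)^2C_\ell$ for all $\ell$.*

We first deduce Theorem 3.1. Both objectives can be evaluated using maximum flow. A chain with $v(S_k)>4kb_k$ has ratio above $4$ and sum above $4\sum_\ell b_\ell$.

With the prices of Theorem 5.1, the optimal ratio is at most $(1+3\epsilon)/(1-\epsilon)$ in the yes case and at least $(1-\epsilon)^2R$ in the no case. With arbitrary prices, (2) gives a gap of $(1-\epsilon)^2\sigma(b)/(1+3\epsilon)$ for the sum. These gaps approach $4$ and $\sigma_k$.

To remove weights, cap them at $8kb_k$ and round them up to multiples of $\epsilon b_1/|E|$, where $E$ is the arc set. Capping preserves the bounds above, and rounding adds at most $\epsilon b_1$ to any cost. Then replace each arc by the corresponding number of parallel two-arc paths. This number is polynomial.

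**The Grid.** We begin the proof of Theorem A.1 with a graph of constant size. Put
$$b_0=0,\qquad K=8kb_k,\qquad \eta=\frac{\epsilon b_1}{2k^2b_k},\qquad Q=\lceil k/\eta\rceil.$$
For $j=k,k-1,\dots,2$ in turn, define
$$W_j=\sum_{i>j}N_i,\qquad N_j=\Big\lceil\frac{1+k^2(4QW_j+1)}{\eta}\Big\rceil.$$
Let $W=\sum_{j\ge2}N_j$, $T=\lceil(W+1)/\epsilon\rceil$, and $\Omega=\prod_{j=2}^k\{0,\dots,N_j\}$.

The vertices are $s$, $t$, and the integer points $z=(z_1,\omega)$ with $-W\le z_1\le T$ and $\omega\in\Omega$. Write $\mathbf e_j$ for the unit vectors. The following arcs are present whenever both ends exist.

| Arc | Condition | Weight | Level |
|---|---|---|---|
| $z\to z+\mathbf e_j$ | $j\ge1$ | $(b_j-b_{j-1})/\lvert\Omega\rvert$ | 1 |
| $s\to z$ | $z_1=-W$ | $K$ | 1 |
| $z\to t$ | $z_1=T$ | $K$ | 1 |
| $z\to z-\mathbf e_j$ | $j\ge1$ | $K$ | 1 |
| $z\to z-\mathbf e_1+\mathbf e_j$ | $j\ge2$ | $K$ | 1 |
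| $z\to z+\mathbf e_1-\mathbf e_j$ | $j\ge2$ | $K$ | $j$ |

Arcs in the first row are *light*, and the others are *heavy*. Put $p_\ell(z)=z_1+\dots+z_\ell$. A heavy arc of level at most $\ell$ between grid points never increases $p_\ell$.

Call a vertex set $U$ *$\ell$-admissible* if $s\in U$, $t\notin U$, and no heavy arc of level at most $\ell$ leaves $U$.

**Lemma A.2** *An $\ell$-admissible set has the form $\{s\}\cup\{z:z_1\le g(\omega)\}$ with $-W\le g<T$. Each difference $g(\omega)-g(\omega+\mathbf e_j)$ is $0$ or $1$, and it is $1$ when $2\le j\le\ell$. The minimum level-$\ell$ cut of the grid has weight in $[(1-\epsilon)b_\ell,b_\ell]$.*

*Proof.* The terminal arcs and the steps $-\mathbf e_1$ give the stated form. The steps $-\mathbf e_j$ make the difference at least $0$, and the steps $-\mathbf e_1+\mathbf e_j$ make it at most $1$. When $j\le\ell$, the steps $\mathbf e_1-\mathbf e_j$ make it at least $1$.

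Thus a light arc leaves the set from $(g(\omega),\omega)$ in direction $1$, and in each direction $2\le j\le\ell$ with $\omega_j<N_j$. Since $N_j\ge1/\epsilon$, these arcs weigh at least $(1-\epsilon)b_\ell$ in total. An inadmissible cut costs at least $K$. Finally, $\{s\}\cup\{p_\ell\le0\}$ is $\ell$-admissible and costs at most $b_\ell$. □

**Lemma A.3** *Let $U_\ell$ be $\ell$-admissible for each $\ell$. There is a forgetful strategy such that, for every $\ell$, the light arcs leaving at least one of $U_1,\dots,U_\ell$ weigh at least $(1-\epsilon)C_\ell$.*

*Proof.* Let $g_\ell$ describe $U_\ell$, and draw $\omega$ uniformly from $\Omega$. For $j\ge2$ define
$$\Delta_{\ell,j}(\omega)=\min_{i\ge j}|g_\ell(\omega)-g_i(\omega)|.$$
This is zero when $j\le\ell$. By Lemma A.2, it does not depend on $\omega_2,\dots,\omega_\ell$, and a unit step changes it by at most $1$. Let $\omega^{(j)}$ be $\omega$ with all coordinates after $j$ set to zero. Then
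$$|\Delta_{\ell,j}(\omega)-\Delta_{\ell,j}(\omega^{(j)})|\le W_j.\tag{4}$$

For each $j$, consider the $Q$ disjoint bands $((2i-2)W_j,\,2iW_j]$, $1\le i\le Q$. For any $\omega$, the values $\Delta_{1,j},\dots,\Delta_{k,j}$ meet at most $k$ bands. So some band $(\kappa_j-W_j,\kappa_j+W_j]$ is met with probability at most $\eta$. For $j=k$, the band is empty and $\kappa_k=0$.

Let $\tau_\ell$ be the largest $n\in[k]$ such that $\Delta_{\ell,j}(\omega^{(j)})\le\kappa_j$ for all $2\le j\le n$. By the properties of $\Delta$, this is a forgetful strategy.

Call $\omega$ *bad* if one of the following holds for some $j\ge2$:

1. some $\Delta_{\ell,j}(\omega)$ lies in the band chosen for $j$;
2. $\omega_j=N_j$;
3. some $\ell$ and some $i\ge j$ satisfy $|g_\ell(\omega)-g_i(\omega)|\le\kappa_j$ and $g_\ell(\omega+\mathbf e_j)=g_\ell(\omega)$.

For $i\ge j$, the integer $g_\ell-g_i$ is nondecreasing along any line in direction $j$, and it increases whenever $g_\ell$ stays constant. Each pair $(\ell,i)$ therefore contributes at most $2\kappa_j+1\le4QW_j+1$ points of that line to case 3. By the choice of $N_j$, cases 2 and 3 together have probability at most $\eta$ for each $j$. Hence $\Pr[\omega\text{ is bad}]\le2k\eta$.

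Suppose $\omega$ is not bad. By (4) and the failure of case 1, we may replace $\omega^{(j)}$ by $\omega$ in the definition of $\tau_\ell$. It follows that $g_\ell(\omega)=g_{\ell'}(\omega)$ implies $\tau_\ell=\tau_{\ell'}$. By the failure of cases 2 and 3, the light arcs from $(g_\ell(\omega),\omega)$ in directions $1,\dots,\tau_\ell$ all leave $U_\ell$. They weigh $b_{\tau_\ell}/|\Omega|$ in total, and distinct values of $\tau_\ell$ give distinct tails.

Summing over all $\omega$ that are not bad gives weight at least
$$C_\ell-2k\eta\cdot kb_k=C_\ell-\epsilon b_1\ge(1-\epsilon)C_\ell.\qquad\square$$

**Labels.** At each grid point $z$, give each *slot* $i\in[T]$ the label
$$L_z(i)=\min\{j:p_j(z)\ge i\},$$
or $k+1$ if there is no such $j$. Since $p_1\le\dots\le p_k$, we have $L_z(i)>\ell$ exactly when $i>p_\ell(z)$.

**Lemma A.4** *For each light arc $a=(z,z+\mathbf e_j)$ there is a permutation $\pi_a$ of $[T]$ such that $L_{z+\mathbf e_j}(\pi_a(i))=L_z(i)$ for all but at most one slot $i$. For that slot, both labels are at least $j$.*

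*Proof.* The number of labels at most $\ell$ is $p_\ell(z)$, truncated to $[0,T]$. Along $a$, this count increases by one for those $\ell\ge j$ with $0\le p_\ell(z)<T$, and is otherwise unchanged. These values of $\ell$ form an interval. If it is empty, the two multisets of labels agree. If it is $[\ell_0,\ell_1]$, then one label $\ell_1+1$ is replaced by $\ell_0\ge j$. □

For heavy arcs, let $\pi_a$ be the identity.

**Separator Reduction.** Choose $d$ so that $T^2(1-\beta)^d$ times the total weight of the grid is at most $\epsilon b_1$. Put $D=Td$, and let $n_0$ be the number of grid points. Take $\gamma$ small enough that
$$2n_0D\gamma\le\epsilon b_1,\qquad 4\gamma(D+K)\le\epsilon.$$

Replace each grid point $z$ by a *fiber* of vertices $(z,u)$, where $u$ ranges over the $T\times d$ arrays with entries in $V$. Let $\nu=\mu^D$ be the product measure on arrays. Write $\pi u$ for the array obtained by moving each row $i$ of $u$ to position $\pi(i)$. This map preserves $\nu$. There are two kinds of arcs.

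- *Copies.* A grid arc $a=(z,z')$ gives the arcs $(z,u)\to(z',\pi_au)$, with weight $w_a\nu(u)$ and the level of $a$. Arcs at $s$ and $t$ are copied in the same way, keeping $s$ and $t$ as single vertices.
- *Fiber arcs.* Suppose $u$ and $u'$ differ in one position, where their entries form an edge of $H$. Join $(z,u)$ and $(z,u')$ in both directions at level 1. The weight is that of the edge times the $\mu^{D-1}$-measure of the other entries.

All parameters are constants, so the construction takes polynomial time.

*Proof of Theorem A.1(a).* A grid cut lifts to a cut of equal weight by taking whole fibers. Conversely, let $U'$ contain $s$ but not $t$. Let $f(z)$ be the measure of $U'$ in the fiber of $z$, with $f(s)=1$ and $f(t)=0$. The copies of $a=(z,z')$ that leave $U'$ weigh at least
$$w_a\max(0,f(z)-f(z')).\tag{5}$$
Summed over arcs of level at most $\ell$, this is the expected weight of the grid cut $\{f>\theta\}$ for uniform $\theta\in(0,1)$. So the two graphs have the same minimum cut values, and Lemma A.2 applies.

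*Proof of (b).* Let $A$ witness the yes case. Membership in $A$ turns each row of $u$ into a $d$-bit string. Let $i(u)$ be the first row whose string is lexicographically largest. Call $u$ *untied* if its strings are all distinct.

Two given rows have equal strings with probability at most $(1-\beta)^d$, so tied arrays have measure at most $T^2(1-\beta)^d$. Among untied arrays, $i(u)$ is uniform on $[T]$ and $i(\pi u)=\pi(i(u))$.

Put $U'_\ell=\{s\}\cup\{(z,u):L_z(i(u))>\ell\}$. Let $S_\ell$ be the union, over $j\le\ell$, of the arcs of level at most $j$ that leave $U'_j$. This is a chain, and its cost has three parts.

First, a fiber arc is cut only if its edge of $H$ crosses $A$. Such arcs weigh at most $2n_0D\gamma\le\epsilon b_1$.

Second, the copies indexed by tied arrays weigh at most $\epsilon b_1$, by the choice of $d$.

Third, consider copies indexed by untied arrays. No terminal arc is cut, because all labels are $k+1$ at $z_1=-W$ and $1$ at $z_1=T$. No other heavy arc of level at most $j$ leaves $U'_j$, because it preserves $i(u)$ and does not increase $p_j$. By Lemma A.4, a light copy in direction $j$ lies in $S_\ell$ only if $j\le\ell$ and $i(u)$ is the exceptional slot. These copies weigh at most
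$$\sum_{j\le\ell}\frac{T+W+1}{T}\,(b_j-b_{j-1})\le(1+\epsilon)b_\ell.$$
The three parts sum to at most $(1+3\epsilon)b_\ell$.

*Proof of (c).* Let $\mathbf S$ be a chain with $v(S_k)\le4kb_k=K/2$. Let $U'_\ell$ be the set reachable from $s$ at level $\ell$ after deleting $S_\ell$. Every arc of level at most $\ell$ that leaves $U'_\ell$ is in $S_\ell$. Define $f$ from $U'_\ell$ as in part (a).

Fix a fiber. By the Efron–Stein inequality, the variance of the indicator of $U'_\ell$ is at most the sum, over the $D$ positions, of the expected variance when only that position varies. Apply (3) to each of these variances. The resulting cut terms add up to the weight of the fiber arcs that leave $U'_\ell$ in this fiber, which is at most $K$. Hence
$$\min(f(z),1-f(z))\le2f(z)(1-f(z))\le2\gamma(D+K)\le\epsilon/2 .$$

Let $U_\ell=\{f>1/2\}$ in the grid. By (5), every grid arc of level at most $\ell$ that leaves $U_\ell$ has at least a $1-\epsilon$ fraction of its weight in $S_\ell$. Since $(1-\epsilon)K>v(S_\ell)$, no such arc is heavy, so $U_\ell$ is $\ell$-admissible.

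By nesting, $S_\ell$ contains that fraction of every light arc leaving one of $U_1,\dots,U_\ell$. Lemma A.3 now gives $v(S_\ell)\ge(1-\epsilon)^2C_\ell$. □

## B Incremental Planted Cover

**The Problem.** Fix a rational $\alpha\ge1$. An instance of $\Pi_\alpha$ specifies a 3-CNF formula $\psi$ on $n$ variables, an integer $M\ge2$, integer prices $b_1\le\dots\le b_k$, and a level $\ell\in[k]$. It also lists a weight for each object of the set $X$ defined next.

Let $N$ be the least integer at least $4\alpha nM^3$ for which $\alpha N$ is an integer. Put $D_j=\alpha(M-1)b_jN$, and let $q$ be the least prime at least $D_k$. The object set is $X=[M]^k\times\mathbb F_q^2$. For $y\in[M]^k$, the objects with first component $y$ form *cell* $y$.

- A *decoy of rank $j$* is obtained by choosing $h\in[M]$ and taking any $D_j$ objects from each cell with $y_j=h$.
- For an assignment $a\in\{0,1\}^n$, let $f_a$ be the polynomial of degree less than $n$ with coefficient vector $a$. Its *planted set* is
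$$P_\ell(a)=\{(y,i,f_a(i)):y\in[M]^k,\ 0\le i<b_\ell N\}.$$

A set belongs to $\mathcal F_\ell$ if it contains a decoy of rank at least $\ell$, or contains $P_\ell(a)$ for some $a$ satisfying $\psi$. These families are closed under supersets, and $\mathcal F_1\supseteq\dots\supseteq\mathcal F_k$.

**Lemma B.1** *$\Pi_\alpha$ has an $\alpha$-approximation that returns either a decoy of rank at least $\ell$, or a satisfying assignment together with its planted set.*

*Proof.* A lightest decoy of each rank can be found by sorting the cells and trying every $h$. Let $J_y$ consist of the $D_\ell$ lightest objects of cell $y$. Averaging over $h$ shows that some decoy of rank $\ell$ costs at most $\frac1M\sum_yv(J_y)$.

Call $a$ *visible* if $|P_\ell(a)\cap J_y|\ge b_\ell N/M$ for some $y$. Given $D$ distinct points of $\mathbb F_q^2$, one can list all polynomials of degree at most $n$ through more than $\sqrt{nD}$ of them, in time polynomial in $n$, $D$ and $q$ [17]. Since $(b_\ell N/M)^2\ge4nD_\ell$, we can list all visible assignments. Return the lightest set among the decoys of rank at least $\ell$ and the planted sets of visible satisfying assignments.

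It remains to compare the output with $P_\ell(a)$ when $a$ is not visible. In every cell $y$, at least $(1-1/M)b_\ell N$ objects of $P_\ell(a)$ lie outside $J_y$. Each weighs at least $v(J_y)/D_\ell$. Thus
$$v(P_\ell(a))\ge\frac1{\alpha M}\sum_yv(J_y),$$
so the lightest decoy of rank $\ell$ costs at most $\alpha\,v(P_\ell(a))$. □

Now give every object weight $1$. Put $L=NM^k$ and $\zeta=1-1/M$. A planted set for level $\ell$ has size $b_\ell L$, and a decoy of rank $j$ has size $\alpha\zeta b_jL$.

**Lemma B.2** *Suppose $\psi$ is satisfiable, and let $\mathbf S$ be a chain in which every $S_\ell$ contains a decoy of rank at least $\ell$. Then its ratio is at least $\alpha\zeta^{k+1}\rho(b)$ times optimal, and its sum is at least $\alpha\zeta^k\sigma(b)$ times optimal.*

*Proof.* The planted sets of a satisfying assignment form a chain, and $\zeta b_\ell L\le\mathrm{opt}_\ell\le b_\ell L$. So the optimal ratio is at most $1/\zeta$, and the optimal sum is at most $L\sum_\ell b_\ell$.

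Let $\tau_\ell\ge\ell$ be the rank of a decoy in $S_\ell$. By nesting, $S_\ell$ contains a decoy of each rank in $\{\tau_1,\dots,\tau_\ell\}$; choose one of each. Different ranks restrict different coordinates of $y$. Hence each chosen decoy has at least a $\zeta^{k-1}$ fraction of its objects in cells that the others do not use.

Observation 2.2 now gives a bid set $B$ with $|S_\ell|\ge\alpha\zeta^kL\,\mathrm{pay}_B(\ell)$ for every $\ell$. Both claims follow. □

*Proof of Theorem 3.4.* Part (i) is Lemma B.1. For part (ii), suppose that one of the two excluded algorithms exists. Fix $b$ and then $M$ so that the corresponding factor in Lemma B.2 exceeds its guarantee. For any formula $\psi$, the resulting unit-weight instance has polynomial size.

Run the algorithm to obtain a chain $\mathbf S$. For each $\ell$, run the algorithm of Lemma B.1 with weight $0$ on $S_\ell$ and weight $1$ elsewhere. The optimum is zero, so the output is a subset of $S_\ell$.

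If $\psi$ is satisfiable, Lemma B.2 shows that some $S_\ell$ contains no decoy of rank at least $\ell$. The call for that level must return a satisfying assignment. If $\psi$ is unsatisfiable, no call can do so. This decides 3-SAT in polynomial time. □
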